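# Finding First-Order Nash Equilibria of Quadratic Zero-Sum Games Is PPAD-Complete with a Single Coupling Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum games with objective $h(x)+x^TQy-g(y)$ and box constraints. If $Q=0$, gradient descent finds an approximate first-order Nash equilibrium (FNE) efficiently. We prove that one nonzero entry of $Q$ makes the problem intractable. For an explicit concave quadratic $g$ in two variables, finding an FNE of $h(x)+x_1y_1-g(y)$ to inverse polynomial accuracy is PPAD-complete. The input $h$ is a nonconvex quadratic with polynomially bounded coefficients. If $h$ is instead a smooth black box on $[-1,1]^d$ with polynomially bounded parameters, then $2^{\Omega(d)}$ queries are necessary. Two further problems are PPAD-complete at inverse polynomial accuracy as a result: affine variational inequalities on a box whose matrix is symmetric up to one sign, and two-action polymatrix games in which every edge but one is a coordination game.

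## 1 INTRODUCTION

We consider the bilinearly coupled zero-sum game

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y)=h(x)+x^TQy-g(y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are boxes and $h,g$ are smooth and possibly nonconvex. The goal is a first-order Nash equilibrium (FNE), a point at which both players satisfy their first-order optimality conditions.

Since stationary points of smooth functions are easy to approximate, it is natural to convert the game into a minimization problem. Tsaknakis and Hong (2021) do so with the regularized Nikaido-Isoda (RNI) function. Their examples include games of the form (1) and nonconvex quadratic games, under curvature assumptions or with a dominant coupling.

Without such assumptions, one may still hope to exploit a simple coupling. For $Q=0$ the game consists of two minimization problems. If $Q$ has rank one, each player affects the other through a single number, and a grid on these two numbers has polynomial size. This suggests the following question.

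*Can FNEs of (1) be approximated efficiently when $Q$ has small rank?*

We show that the problem is PPAD-complete already when $Q$ has one nonzero entry, $h$ is quadratic, and $g$ is a fixed quadratic in two variables.

### 1.1 Related Work

**Tractable classes.** Approximate FNEs can be found efficiently if one player's cost is convex (Nouiehed et al., 2019; Ostrovskii et al., 2021). Other positive results cover unconstrained sufficiently bilinear games (Abernethy et al., 2019) and games with limited nonmonotonicity (Alacaoglu et al., 2024).

**Hardness.** Daskalakis et al. (2021) proved hardness under coupled constraints, and Bernasconi and Castiglioni (2026) proved PPAD-hardness under product constraints. Bernasconi et al. (2026a) then obtained a lower bound of $2^{d^{\Omega(1)}}$ queries. The closest results are those of Bernasconi et al. (2026b) and Anagnostides et al. (2026), who prove PPAD-hardness for quadratic objectives and for two-team games. In these constructions, the number of maximizing variables and the number of coupling terms both grow with the instance. Games with one variable per player are treated by Kalavasis et al. (2026) and in *The True Complexity of Gradient Descent* (2027). Hardness there requires a superpolynomial ratio of smoothness to accuracy, since otherwise grid search succeeds.

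**Borrowed ideas.** From Bernasconi and Castiglioni (2026) we take the use of an inner PPAD instance that keeps a variable away from zero unless it is solved. The staircase gadget (13) follows Bernasconi et al. (2026b), who build on Fearnley et al. (2025). Our long valley is a variant of Nesterov's Chebyshev-Rosenbrock function (see Gürbüzbalaban and Overton, 2012). Our periodic pattern is a Lorentz gas with finite horizon (Bunimovich and Sinai, 1981). The design of (6) was guided by positive loops of Legendrian curves (Colin et al., 2017).

### 1.2 Contributions

All results concern inverse polynomial accuracy and polynomially bounded data.

- We prove PPAD-completeness for quadratic games on boxes with a single coupling term and a fixed two-variable maximizer (Theorem 1).
- For the same games with a smooth black-box $h$, we prove a randomized lower bound of $2^{\Omega(d)}$ queries (Theorem 2).
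- We prove that one matching-pennies edge makes two-action network coordination games PPAD-complete (Theorem 3).

## 2 PRELIMINARIES

**Definition 1.** A point $(x,y)\in\mathcal X\times\mathcal Y$ is an *$\epsilon$-FNE* if, for all $(\tilde x,\tilde y)\in\mathcal X\times\mathcal Y$,

$$\langle\nabla_xf(x,y),\tilde x-x\rangle\ge-\epsilon,\qquad\langle\nabla_yf(x,y),\tilde y-y\rangle\le\epsilon .$$

**Definition 2.** A point $x$ of a possibly unbounded box is *$\epsilon$-stationary* for $F$ if, for every $i$,

- $\partial_iF(x)\ge-\epsilon$ unless $x_i$ is at its upper bound, and
- $\partial_iF(x)\le\epsilon$ unless $x_i$ is at its lower bound.

A *strong $\epsilon$-FNE* is a pair in which $x$ is $\epsilon$-stationary for $f(\cdot,y)$ and $y$ is $\epsilon$-stationary for $-f(x,\cdot)$.

If $\nabla f$ is $\ell$-Lipschitz and $L>\ell$, the RNI function is

$$P(x,y)=\max_{\tilde y\in\mathcal Y}\Big\{f(x,\tilde y)-\tfrac L2\|\tilde y-y\|^2\Big\}-\min_{\tilde x\in\mathcal X}\Big\{f(\tilde x,y)+\tfrac L2\|\tilde x-x\|^2\Big\}.\tag{2}$$

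**Lemma 1.** *Let $\mathcal X\times\mathcal Y=[-1,1]^k$, with diameter $D$, and let $0<\mu<1$.*

*(a) Given a $\mu^2$-FNE, move every coordinate that is within $\mu$ of a bound to that bound. The result is a strong $(1+\ell\sqrt k)\mu$-FNE.*

*(b) If $P(x,y)\le\mu^2$, then $(x,y)$ is a $(1+LD^2)\mu$-FNE.*

We reduce from 2D-SPERNER. Let $N=2^n$. The integer points $(i,j)$ with $i,j\ge0$ and $i+j\le N$ are colored with $0,1,2$. Color 1 is absent from the side $i=0$, color 2 from the side $j=0$, and color 0 from the side $i+j=N$. The task is to find a trichromatic triangle of the standard triangulation.

**Fact 1.** *If the coloring is given by a Boolean circuit, 2D-SPERNER is PPAD-complete (Chen and Deng, 2009). If it is given by an oracle, bounded-error randomized algorithms need $N^{\Omega(1)}$ queries (Friedl et al., 2009).*

Constants in $O(\cdot)$ are absolute. We assume that $n$ exceeds an absolute constant, since smaller instances can be solved by enumeration.

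## 3 GAMES WITH A SINGLE COUPLING TERM

On $\mathcal X=[-1,1]^d$ and $\mathcal Y=[-1,1]^2$, let

$$f_h(x,y)=h(x)+x_1y_1+\frac{25y_1^2+10y_1y_2+3y_2^2}{65}.\tag{3}$$

This is (1) with a fixed strongly concave $g$. Only $h$ depends on the instance.

**Theorem 1.** *Let $h(x)=\frac12x^TAx+c^Tx$, where the symmetric matrix $A$ and the vector $c$ have rational entries in $[-d,d]$. Given $A$ and $c$, finding a $(1/d)$-FNE of (3) is PPAD-complete.*

**Theorem 2.** *There is a constant $C$ with the following property. Suppose that $|h|$, $\|\nabla h\|$ and the Lipschitz constant of $\nabla h$ are at most $d^C$, and that $h,\nabla h$ are given by an oracle. Every randomized algorithm that finds a $d^{-C}$-FNE of (3) with probability at least $2/3$ makes $2^{\Omega(d)}$ queries in the worst case.*

An affine variational inequality with a symmetric matrix is the stationarity condition of a quadratic. On a box it is therefore solved to inverse polynomial accuracy by projected gradient descent. Changing one sign destroys this guarantee.

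**Corollary 1.** *Let $J$ and $q$ have rational entries in $[-d,d]$. Finding $z\in[-1,1]^d$ with $\langle Jz+q,\tilde z-z\rangle\ge-1/d$ for all $\tilde z\in[-1,1]^d$ is PPAD-complete, even if negating one entry makes $J$ symmetric.*

**Corollary 2.** *Let $L$ in (2) be polynomially bounded in $d$. For a sufficiently large constant $C'$, finding a point with $P\le d^{-C'}$ is PPAD-hard for the games of Theorem 1. It takes $2^{\Omega(d)}$ queries for the games of Theorem 2.*

## 4 PROPOSED REDUCTION AND THEORETICAL ANALYSIS

The reduction has three stages. We first build a function whose stationary points all reveal a trichromatic triangle. We then show that the maximizer in (3) forces the minimizer to such a point, using only the signal $y_1$. Finally, we make the objective quadratic by adding only minimizing variables. All proofs are in Appendix A.

**Notation 1.** Fix explicit smooth monotone functions $\kappa,\chi:\mathbb R\to[0,1]$ with

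- $\kappa=1$ on $(-\infty,\frac14]$ and $\kappa=0$ on $[\frac12,\infty)$;
- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

Set

$$M=n^{39},\quad K=56M^3,\quad\Lambda=n^4M^3,\quad\gamma=\tfrac14n^{-8},\quad\epsilon_0=n^{-25},\quad R=M+17.\tag{4}$$

For large $n$ we have $3^n\ge K(N+1)$.

### 4.1 A Function with Hidden Stationary Points

We begin by turning the coloring into a vector field.

**Lemma 2.** *There is a smooth $\xi:\mathbb R^2\to[-15,15]^2$, with first and second derivatives $O(1)$, such that:*

*(a) $\|\xi(p)\|\ge6$ unless $p$ lies in a trichromatic triangle.*

*(b) $p_j\xi_j(p)\ge0$ whenever $|p_j|\ge N+1$.*

*(c) For $k\in\mathbb Z^2$, the restriction of $\xi(k+\cdot)$ to $[-1,2]^2$ belongs to a fixed finite list of functions. It is identified by 49 evaluations of the coloring.*

Let $e(z)=-\xi(z/K)$. For a function $F$ on $\mathbb R^2$, write $\dot F(z)=\langle\nabla F(z),e(z)\rangle$.

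**Lemma 3.** *There are an absolute constant $c_0>0$ and smooth $a,\beta,H:\mathbb R^2\to\mathbb R$, each an explicit function of $z\bmod56$ and $e(z)$, such that:*

*(a) $|a|\le1$ and $0\le\beta\le1$. The first two derivatives of $a$ and $\beta$ are $O(1)$, while $H$ and its first two derivatives are $O(M^3)$.*

*(b) If $\beta(z)>0$, then $\dot a(z)<-1$.*

*(c) If $\|e(z)\|\ge6$, then either $\dot H(z)\le-c_0$, or*

$$\beta(z)=1,\qquad M|a(z)|\le1,\qquad\dot H(z)\le M-c_0.\tag{5}$$

The point $z$ ranges over an exponentially large square. We encode each of its coordinates by a *chain* $u=(u_0,\dots,u_n)\in\mathcal U=\mathbb R\times[-7,7]^n$.

**Lemma 4.** *There are explicit continuously differentiable functions $V:\mathcal U\to[0,169n]$ and $\pi:\{V<1\}\to\mathbb R$ such that:*

*(a) $|\partial_iV|=O(n)$ and $|\partial_i\pi|\le1$. Both derivatives in $u_0$ vanish when $|u_0|\ge4$.*

*(b) Let $b\ge0$, and let $u$ be $\epsilon$-stationary for $bV+E$ on $\mathcal U$ or on $\mathcal U\cap\{|u_0|\le3\}$. Then $b\sqrt{V(u)}\le26n^2(\|\nabla E(u)\|_\infty+\epsilon)$.*

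*(c) If $V(u)<1$, then $|u_i|<7$ for $i\ge1$. If also $|u_0|\ge3$, then $\operatorname{sign}(u_0)\pi(u)\ge3^n$.*

*(d) If $V(u)<1$ and $|u_0|\le3$, there is a vector $\tau$ with $\tau_0>0$, $\|\tau\|_1\le70$, $\langle\nabla V(u),\tau\rangle=0$ and $\langle\nabla\pi(u),\tau\rangle=1$.*

Take four chains $u^1,\dots,u^4$, with $u^1_0,u^2_0\in[-3,3]$, and a variable $v\in[-1,1]^2$. The pair $\theta=(u^3_0,u^4_0)$ is unconstrained. The other $4n+4$ variables form a vector $x'$ in a box $\mathcal X'$. Put

$$\begin{aligned}V_{\rm out}&=V(u^1)+V(u^2),& z&=(\pi(u^1),\pi(u^2)),\\ V_{\rm in}&=V(u^3)+V(u^4),& z'&=(\pi(u^3),\pi(u^4)),\qquad\Delta=\kappa(V_{\rm in})\,\xi(z'/K),\end{aligned}$$

and define

$$\Phi(x',\theta)=\Lambda V_{\rm out}-\langle v,\theta\rangle+\kappa(V_{\rm out})\Big[\tfrac M2a(z)\|v\|^2+\beta(z)\big(V_{\rm in}-\langle v,\Delta\rangle\big)+\gamma H(z)\Big].\tag{6}$$

A term whose factor $\kappa$ vanishes is read as zero, so $\pi$ is used only where it is defined.

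The bracket is designed to decrease along $e$ whenever the other variables are stationary. While $a$ rises we have $\beta=0$, and stationarity in $\theta$ holds $v$ near zero. When $a$ falls quickly through zero we have $\beta=1$, and $v$ stays away from zero unless $z'$ encodes a solution. The term $H$ spreads these isolated decreases along the direction $e$.

**Proposition 1.**

*(a) If $(x',\theta)$ is $\epsilon_0$-stationary for $\Phi$ on $\mathcal X'\times\mathbb R^2$, then one of $z/K$ and $z'/K$ is defined and lies in a trichromatic triangle.*

*(b) Everywhere, $|\partial_{\theta_j}\Phi|=O(n)$. If $x'$ is $\epsilon_0$-stationary for $\Phi(\cdot,\theta)$ and $|\theta_j|\ge R$, then $\partial_{\theta_j}\Phi=-\operatorname{sign}\theta_j$.*

### 4.2 Reduction to One Coupling Term

A minimizer who controls $\theta$ can avoid these stationary points by letting $\theta$ escape to the boundary of its domain. The following game closes both escape directions through one coupling term. The minimizer chooses $s\in[-13,13]$, $\alpha_1\in[-8,8]$ and $\alpha_2\in[-1,1]$. The maximizer chooses $t\in[-10,10]$ and $\eta\in[-1,1]$. With $\zeta_j=\alpha_j+s$, the objective is

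$$f^\circ=s^2-\tfrac12\zeta_1^2-\tfrac12\zeta_2^2+st+\tfrac12t^2+2t\eta+6\eta^2.\tag{7}$$

**Lemma 5.** *Every strong $\frac1{10}$-FNE of (7) has $|\alpha_1|<8$ and $|\alpha_2|<1$.*

Thus $\alpha$ is held in the interior, although the objective is strictly concave in $\alpha$. We plant a small copy of $\Phi$ at $\zeta=0$.

**Proposition 2.** *There is a function $h$ on $[-1,1]^{4n+7}$ whose value, gradient and gradient Lipschitz constant are bounded by $n^{O(1)}$. Its value and gradient at a point require $O(1)$ evaluations of the coloring. For some $\epsilon_1=n^{-O(1)}$, it has the following property.*

*$(\ast)$ If $x$ is $\epsilon_1$-stationary for $f_h(\cdot,y)$ and $y$ is $\frac1{1300}$-stationary for $-f_h(x,\cdot)$, then a trichromatic triangle can be recovered from $x$ in polynomial time, with $O(1)$ evaluations of the coloring.*

### 4.3 Reduction to a Quadratic Objective

**Definition 3.** A function $G(x,w)$, with $w$ in a box, *simulates $F$ with error $\delta$ and tolerance $\epsilon$* if $\|\nabla_xG(x,w)-\nabla F(x)\|_\infty\le\delta$ whenever $x$ is feasible and $w$ is $\epsilon$-stationary for $G(x,\cdot)$.

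**Proposition 3.** *Let the coloring be given by a circuit, let $h$ be as in Proposition 2, and let $0<\delta<1$. One can compute a rational quadratic $\tilde h(x,w)$, with $w\in[-1,1]^{d'}$, that simulates $h$ with error $\delta$. The running time, the coefficients and the inverse tolerance are bounded by a polynomial in $1/\delta$ and the size of the instance.*

The usual simulation of a circuit by a minimization problem uses weights that decay exponentially with depth. We avoid this with a potential that ignores all gates after the first incorrect one.

## 5 CONCLUSION

Bounding the rank of the coupling does not make FNEs of box-constrained games tractable, even for quadratic objectives and a fixed opponent. Efficient reformulations as minimization problems therefore need further assumptions. Our polynomial exponents are large and our matrix $A$ is dense. We leave open whether hardness persists with a bounded number of nonzero entries per row.

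## A PROOFS

### A.1 Preliminaries

**Proof of Lemma 1.** (a) If $x_i$ is not at its upper bound after rounding, it was more than $\mu$ below that bound. Definition 1 then gives $\partial_{x_i}f\ge-\mu$ before rounding. Rounding changes the gradient by at most $\ell\sqrt k\mu$. The other conditions are symmetric.

(b) The function $P$ is the sum of the players' regularized gains, both of which are nonnegative. The deviation $x+\mu(\tilde x-x)$ gives

$$\mu^2\ge P\ge-\mu\langle\nabla_xf,\tilde x-x\rangle-L\mu^2D^2.$$

The same argument applies to $y$. ∎

### A.2 Proposed Reduction and Theoretical Analysis

**Proof of Lemma 2.** Extend the coloring to $\mathbb Z^2$ as follows. Clip both coordinates to $[0,N]$, replace $(i,j)$ by $(i,\min\{j,N-i\})$, and use the color of that point. The vertices of any small triangle outside the original one are sent to a single side. Hence no new trichromatic triangle appears.

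Assign the vectors $(-15,-15)$, $(15,0)$, $(0,15)$ to the colors $0,1,2$, and let $\hat\xi$ be the piecewise linear interpolant. Every segment between two of these vectors is at distance at least $15/\sqrt5>6.5$ from the origin. The boundary conditions give $\hat\xi_j\le0$ for $p_j\le0$ and $\hat\xi_j\ge0$ for $p_j\ge N$.

Let $\xi$ be the convolution of $\hat\xi$ with a fixed nonnegative mollifier. Since $\hat\xi$ is $O(1)$-Lipschitz, we can choose the radius to be an absolute constant below 1 such that $\|\xi-\hat\xi\|\le\frac12$. This gives (a) and (b). For (c), only the colors on $k+\{-3,\dots,3\}^2$ matter. ∎

**Proof of Lemma 3.**

*Step 1 - A periodic pattern.* Let $\mathcal L$ be the lattice generated by $(8,0)$ and $(4,7)$. It has determinant 56, contains $56\mathbb Z^2$, and its nonzero vectors have length at least 8.

Fix a smooth nonincreasing $\hat a$ that equals $1$ on $[0,3.7]$ and $-1$ on $[3.9,\infty)$, with $\hat a(3.8)=0$ and $\hat a'(3.8)\le-10$. Then $a(z)=\hat a(\operatorname{dist}(z,\mathcal L))$ is smooth. For a vector $e$, put

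$$q(z,e)=-\langle\nabla a(z),e\rangle,\qquad\Gamma(z,e)=M\,\kappa\big(M^2a(z)^2\big)\,\chi\big(q(z,e)-1\big).$$

*Step 2 - Every ray meets the pattern.* A ray that is not parallel to a lattice vector is dense modulo $\mathcal L$. If it is parallel to a primitive vector $\lambda$, the lattice points lie on parallel lines at spacing $56/\|\lambda\|\le7$. In both cases the ray comes at distance less than $3.6$ from $\mathcal L$.

This is an open condition on $(z\bmod\mathcal L,e)$. By compactness there is an absolute $T$ such that, for every $z$ and every $e$ with $6\le\|e\|\le22$, we have $\operatorname{dist}(z+se,\mathcal L)<3.6$ for some $s\in[1,T-3]$.

The ray leaves the corresponding disk of radius $3.8$ at a time $s_0\in[1,T-1]$. Its radial speed there is at least $6\sqrt{1-(3.6/3.8)^2}>1$, so $a=0$ and $q\ge10$. Hence $|a|\le1/(2M)$ and $q\ge3$ on a time interval of length $\Omega(1/M)$, on which $\Gamma=M$. For an absolute $c_0>0$ we obtain

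$$\frac1T\int_0^T\Gamma(z+se,e)\,ds\ge2c_0.\tag{8}$$

*Step 3 - Averaging.* Let $\hat H(z,e)=-\int_0^T(1-s/T)\,\Gamma(z+se,e)\,ds$. For $\|e\|\le22$, its derivatives of order $j\le2$ are $O(M^{j+1})$. For $6\le\|e\|\le22$, integration by parts and (8) give

$$\langle\nabla_z\hat H(z,e),e\rangle=\Gamma(z,e)-\frac1T\int_0^T\Gamma(z+se,e)\,ds\le\Gamma(z,e)-2c_0.$$

Set $H(z)=\hat H(z,e(z))$ and $\beta(z)=\chi(q(z,e(z)))$. Parts (a) and (b) follow. The Jacobian of $e(z)$ is $O(1/K)$, so its contribution to $\dot H$ is $O(M^2/K)\le c_0$. Thus $\dot H\le\Gamma-c_0$ when $\|e(z)\|\ge6$. If $\Gamma=0$, the first alternative of (c) holds. Otherwise $M|a|<1$ and $q>2$, and (5) holds because $\Gamma\le M$. ∎

The following potential is used twice. For $r\in[-13,13]^m$, let $\rho_j=\sum_{i\le j}r_i^2$ and

$$U(r)=\sum_{j=1}^m\Big[\kappa(\rho_{j-1})\,r_j^2+169\big(1-\kappa(\rho_{j-1})\big)\Big].\tag{9}$$

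**Lemma 6.** *Let $p=\nabla U(r)$.*

*(a) $\|r\|^2\le U\le169m$ and $|p_j|=O(m)$.*

*(b) $p_jr_j\ge0$. Moreover, $p_j=0$ if $|r_i|\ge1$ for some $i<j$.*

*(c) $\sqrt U\le13m\|p\|_\infty$.*

*Proof.* Each summand of (9) lies in $[r_j^2,169]$, and

$$p_j=2r_j\Big[\kappa(\rho_{j-1})+\sum_{i>j}|\kappa'(\rho_{i-1})|\,(169-r_i^2)\Big].$$

This proves (a) and (b). Let $\mu=\|p\|_\infty$. If $m\mu^2\ge1$, then (c) follows from (a). Otherwise we show $|r_j|\le\mu/2$ by induction. The earlier bounds give $\rho_{j-1}\le\frac14$, so $\kappa(\rho_{j-1})=1$ and $2|r_j|\le|p_j|$. Consequently $U=\|r\|^2\le m\mu^2/4$. ∎

**Proof of Lemma 4.**

*Step 1 - The potential.* Let $S(t)=(3t-t^3)/2$ for $|t|\le1$, and $S(t)=\operatorname{sign}t$ otherwise. Put

$$Z(t)=6\,[S(t+2)-S(t)+S(t-2)],\qquad\phi(t)=S(t/4).$$

The function $Z$ rises from $-6$ to $6$ on $[-3,-1]$, falls to $-6$ on $[-1,1]$, and rises to $6$ on $[1,3]$. It is constant on each remaining half-line, and $|Z'|\le9$. Since $|S(t)|\ge|t|$ on $[-1,1]$,

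$$|Z'(t)|<1\ \text{ or }\ \big||t|-1\big|<0.1\quad\Longrightarrow\quad|Z(t)|>5.\tag{10}$$

Let $r_i=u_i-Z(u_{i-1})$ for $1\le i\le n$, and set $V(u)=U(r)$. With $p_0=p_{n+1}=0$,

$$\partial_iV=p_i-Z'(u_i)\,p_{i+1}.$$

*Step 2 - Proof of (b).* Let $J$ be the first index with $|r_J|\ge1$, or $J=n$ if there is none. Then $p_i=0$ for $i>J$, so $p_J=\partial_JV$. Let $k\ge0$ be the first index with $|Z'(u_k)|<1$ or $k=J$.

For $i<k$ we have $|p_{i+1}|\le|p_i|+|\partial_iV|$. For $k<i<J$, induction with (10) gives $|u_i|>4$, so $p_i=\partial_iV$. Hence $\|p\|_\infty\le\|\nabla V\|_1$, and Lemma 6 yields

$$\sqrt V\le26n^2\|\nabla V\|_\infty.$$

On a face $u_i=\pm7$ with $i\ge1$, the derivative $\partial_iV=p_i$ is zero or has the sign of $u_i$. At $u_0=\pm3$ we have $\partial_0V=0$. Stationarity therefore gives $b|\partial_iV|\le\|\nabla E\|_\infty+\epsilon$ in every coordinate, on the boundary as well as in the interior. This proves (b).

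*Step 3 - The decoder.* Let $V(u)<1$. Then every $|r_i|<1$, so $|u_i|<7$ for $i\ge1$. Call the digit $-1$, $0$ or $1$ *admissible* for $u_i$ if $u_i<-0.9$, $|u_i|<1.1$ or $u_i>0.9$, respectively. Choose admissible digits $\lambda_0,\dots,\lambda_{n-1}$. Set $\nu_n=1$, $\pi_n=\phi(u_n)$, and

$$\nu_i=3\nu_{i+1}+1,\qquad\pi_i=\phi(u_i)+2\lambda_i\nu_{i+1}+(2\lambda_i^2-1)\pi_{i+1},\qquad\pi=\pi_0.$$

If $|u_i|>4$, all later coordinates exceed 4 in absolute value and have the same sign. Backward induction then gives $\pi_i=\operatorname{sign}(u_i)\nu_i$.

Suppose that two digits are admissible for $u_i$. By (10), $|u_{i+1}|>4$, and its sign is opposite to that of $u_i$. Both digits therefore give $\pi_i=\phi(u_i)+\operatorname{sign}(u_i)\nu_{i+1}$. Thus $\pi$ does not depend on the choice, and at most one coordinate has two admissible digits. Admissibility is an open condition, so locally

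$$\pi(u)=k(\lambda)+\sum_{i=0}^n\sigma_i\phi(u_i),\qquad\sigma_i=\prod_{j<i}(2\lambda_j^2-1).\tag{11}$$

Here the integer $k(\lambda)$ is computable in polynomial time. Part (a) follows from (11) and Step 1. If $u_0\ge3$, then $u_1>5$ and $\pi\ge3\nu_1\ge3^n$. The case $u_0\le-3$ is symmetric, which proves (c).

*Step 4 - Proof of (d).* Let $\tau_0=1$ and $\tau_{i+1}=Z'(u_i)\tau_i$. Every $r_i$ has zero derivative along $\tau$, and hence so does $V$.

Choose $\lambda_i=0$ exactly when $|u_i|\le1$. Then $\sigma_i\tau_i=|\tau_i|$, so $\langle\nabla\pi,\tau\rangle=\sum_i\phi'(u_i)|\tau_i|$. We have $\phi'\ge\frac17$ on $[-3,3]$, and $Z'=0$ elsewhere. Thus $|\tau_0|\le7\phi'(u_0)|\tau_0|$ and $|\tau_{i+1}|\le63\phi'(u_i)|\tau_i|$. Summing gives $\|\tau\|_1\le70\langle\nabla\pi,\tau\rangle$, and rescaling $\tau$ completes the proof. ∎

**Proof of Proposition 1.** We prove (a) by contradiction. Assume that neither $z/K$ nor $z'/K$, when defined, lies in a trichromatic triangle.

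*Step 1 - The outer chains.* Let $E$ be the bracket in (6). The partial derivatives of $\kappa(V_{\rm out})E$ in $u^1,u^2$ are $O(nM^3)$. Lemma 4(b) with $b=\Lambda$ gives $V_{\rm out}=O(n^{-2})$. Hence $z$ is defined, $\kappa(V_{\rm out})=1$ nearby, and $\|e(z)\|\ge6$.

Take $\tau^1,\tau^2$ from Lemma 4(d), and move $(u^1,u^2)$ in the direction $(e_1(z)\tau^1,e_2(z)\tau^2)$. This direction is feasible. Indeed, only $u^1_0$ and $u^2_0$ can be at a bound. If $u^j_0=\pm3$, then $\pm z_j\ge3^n\ge K(N+1)$, so $\pm e_j(z)\le0$ by Lemma 2(b). Stationarity now gives

$$\dot E=\tfrac M2\dot a\,\|v\|^2+\dot\beta\,\big(V_{\rm in}-\langle v,\Delta\rangle\big)+\gamma\dot H\ \ge\ -O(\epsilon_0).\tag{12}$$

*Step 2 - The case $\beta(z)=0$.* Here $\dot\beta=0$, because $\beta\ge0$. Also $\nabla_\theta\Phi=-v$, so $\|v\|_\infty\le\epsilon_0$. Lemma 3(c) gives $\dot H\le-c_0$. Thus $\dot E\le O(n^{-11})-\gamma c_0$, contradicting (12).

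*Step 3 - The case $\beta(z)>0$.* The partial derivatives of $\Delta$ are $O(n)$. Applying Lemma 4(b) to $u^3$ and $u^4$ gives

$$\beta\sqrt{V_{\rm in}}=O\big(n^3(\|v\|+\epsilon_0)\big).\tag{$\dagger$}$$

Since $\beta$ is nonnegative on $\mathbb R^2$ and has bounded Hessian, $|\dot\beta|=O(\sqrt\beta)$. Moreover, $\sqrt\beta\,V_{\rm in}=(\beta\sqrt{V_{\rm in}})^{1/2}V_{\rm in}^{3/4}$ and $V_{\rm in}=O(n)$. The middle term of (12) is therefore at most

$$O\big(n^{9/4}\sqrt{\|v\|+\epsilon_0}\big)\le n^3\sqrt{\|v\|}+n^{-9}.$$

We claim that $\gamma\dot H\le\frac M4\|v\|^2-\gamma c_0$. This is immediate if $\dot H\le-c_0$. Otherwise (5) holds, and it suffices to show $\|v\|\ge n^{-4}$.

Suppose that $\|v\|<n^{-4}$. Since $\beta=1$, $(\dagger)$ gives $V_{\rm in}=O(n^{-2})$. Hence $\Delta=\xi(z'/K)$ and $\|\Delta\|\ge6$. There are two cases.

- If $\|\theta\|_\infty<3$, then $\|\theta+\Delta\|\ge6-3\sqrt2>\sqrt2$.
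- If $|\theta_j|\ge3$ for some $j$, then $\theta_j\Delta_j\ge0$ by Lemmas 4(c) and 2(b).

In both cases $\|\theta+\Delta\|_\infty\ge1$. As $M|a|\le1$, the gradient $\nabla_v\Phi=Mav-\theta-\Delta$ has an entry of absolute value at least $1-n^{-4}$. But $v$ is interior, so this contradicts stationarity. The claim follows.

Combining these bounds with $\dot a<-1$, we get

$$\dot E\le-\tfrac M4\|v\|^2+n^3\sqrt{\|v\|}+n^{-9}-\gamma c_0\overset{(a)}{\le}3n^{-9}-\tfrac{c_0}4n^{-8}.$$

In (a) we used that the first two terms have a positive sum only if $\sqrt{\|v\|}\le(4n^3/M)^{1/3}\le2n^{-12}$. This contradicts (12) and proves the first part.

*Step 4 - Proof of (b).* The $O(n)$ bound follows from Lemma 4(a). From (6), $|\partial_{v_j}\Phi+\theta_j|\le M+15$. If $|\theta_j|\ge R$, stationarity therefore forces $v_j=\operatorname{sign}\theta_j$. By Lemma 4(a), $\partial_{\theta_j}\Phi=-v_j$ at such points. ∎

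**Proof of Lemma 5.** Let $\epsilon=\frac1{10}$. The derivatives are

$$\partial_sf^\circ=t-\alpha_1-\alpha_2,\quad\partial_{\alpha_j}f^\circ=-\zeta_j,\quad\partial_tf^\circ=s+t+2\eta,\quad\partial_\eta f^\circ=2t+12\eta.$$

The game is invariant under negating all variables, so it suffices to exclude upper bounds.

If $t=10$, then $\partial_sf^\circ\ge1$, so $s=-13$. This gives $\partial_tf^\circ\le-1$, a contradiction. Hence $t$ is interior and $|s+t+2\eta|\le\epsilon$. It follows that $s$ is interior and $|t-\alpha_1-\alpha_2|\le\epsilon$. Together these give

$$|\zeta_1+2\eta+\alpha_2|\le2\epsilon.$$

Suppose that $\alpha_1=8$. Then $\zeta_1\ge-\epsilon$ and $t\ge7-\epsilon$. The latter gives $\partial_\eta f^\circ>\epsilon$, so $\eta=1$ and $\zeta_1\le-1+2\epsilon$, a contradiction. Hence $\alpha_1$ is interior, $|\zeta_1|\le\epsilon$, and $|2\eta+\alpha_2|\le3\epsilon$.

Suppose that $\alpha_2=1$. Then $\zeta_2\ge-\epsilon$ and $|\eta+\frac12|\le\frac32\epsilon$. So $\eta$ is interior, $|t+6\eta|\le\epsilon/2$, and $|s-4\eta|\le\frac32\epsilon$. Consequently $\zeta_2=1+s\le-1+7.5\epsilon<-\epsilon$, a contradiction. ∎

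**Proof of Proposition 2.** Give the minimizer in (7) the additional variables $x'$. With $\delta_0=1/(n^2R)$ and $\theta=40R\zeta$, replace $-\frac12\|\zeta\|^2$ by

$$\Psi(x',\zeta)=-\tfrac12\sum_{j=1}^2\big(|\zeta_j|-\tfrac1{40}\big)_+^2+\delta_0\,\Phi(x',\theta).$$

Then

$$\partial_{\zeta_j}\Psi=-\operatorname{sign}(\zeta_j)\big(|\zeta_j|-\tfrac1{40}\big)_++40n^{-2}\,\partial_{\theta_j}\Phi.$$

By Proposition 1(b), this differs from $-\zeta_j$ by at most $\frac1{40}+O(1/n)$. The derivatives in $s,\alpha_1,\alpha_2$ therefore change by at most $\frac1{20}+O(1/n)$, and those in $t,\eta$ do not change.

Suppose that the minimizer is $\delta_0\epsilon_0$-stationary and the maximizer is $\frac1{10}$-stationary. Then $(s,\alpha,t,\eta)$ is a strong $\frac1{10}$-FNE of (7). By Lemma 5, $\alpha$ is interior, so $|\partial_{\zeta_j}\Psi|\le\delta_0\epsilon_0$. Also, $x'$ is $\epsilon_0$-stationary for $\Phi(\cdot,\theta)$.

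If $|\zeta_j|\ge\frac1{40}$, then $|\theta_j|\ge R$. Proposition 1(b) would give $|\partial_{\zeta_j}\Psi|\ge40n^{-2}$, which is impossible. Hence $|\zeta_j|<\frac1{40}$, and so $|\partial_{\theta_j}\Phi|\le\epsilon_0$ for both $j$. By Proposition 1(a), testing the triangles that contain $z/K$ and $z'/K$ finds a solution.

Now rescale every variable to $[-1,1]$, with $s=13x_1$, $t=10y_1$ and $\eta=y_2$, and divide the objective by 130. We obtain (3) with $h=(s^2+\Psi)/130$, and $(\ast)$ holds with $\epsilon_1=\delta_0\epsilon_0/130$.

Each term containing $\pi(u^j)$ is supported in $\{V(u^j)\le\frac12\}$, where (11) holds locally. So $h$ is continuously differentiable, with polynomial bounds on its value, its gradient and the local Lipschitz constant of its gradient. The last bound is global because the domain is convex. Lemma 2(c) bounds the number of evaluations of the coloring. ∎

**Proof of Proposition 3.**

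*Step 1 - Networks.* A *network of size $B$* has at most $B$ inputs and at most $B$ gates, arranged in a bounded number of layers. Each gate applies a function $F:\mathbb R^k\to\mathbb R$, with $k$ bounded, to affine forms in the inputs and in gates of earlier layers. The output is also such an affine form. We require that:

- the coefficients, $|F|$, $\|\nabla F\|$ and the Lipschitz constant of $\nabla F$ are at most $B$;
- $F$ can be evaluated to accuracy $\mu$ in time polynomial in $B$ and $1/\mu$.

A network has a polynomially bounded and polynomially Lipschitz gradient. We use networks on boxes inside $[-B,B]^d$. Products and squares are then allowed as gates, after multiplication by a nonnegative cutoff that equals 1 on the range of their arguments.

Simulations can be added, using disjoint auxiliary variables. They can also be composed. Suppose that $G$ simulates $F$ with error $\delta$ and tolerance $\epsilon$, and that $G'$ simulates $G$ with error $\delta'$ and tolerance $\epsilon'$. If $\delta',\epsilon'\le\epsilon/2$, then $G'$ simulates $F$ with error $\delta+\delta'$ and tolerance $\epsilon'$. We compose only boundedly many times, so all parameters remain polynomial.

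*Step 2 - Networks are simulated by quadratics.* Write a network with more than one layer as $F(x)=G(x,\varphi(x))$, where $\varphi$ is its first layer. Consider

$$\tilde F(x,w)=G(x,w)+\tfrac{\lambda}{2}\|w-\varphi(x)\|^2,\qquad w_j\in[-B-1,B+1].$$

For a sufficiently large polynomial $\lambda$, every $\epsilon$-stationary $w$ with $\epsilon\le1$ is interior. Thus $\|\lambda(w-\varphi)+\nabla_wG\|_\infty\le\epsilon$, and $\|w-\varphi\|\le B^{O(1)}/\lambda$. Substituting into $\nabla_x\tilde F=\nabla_xG-\lambda(D\varphi)^T(w-\varphi)$ and using the chain rule gives

$$\|\nabla_x\tilde F-\nabla F\|_\infty\le B^{O(1)}(\epsilon+1/\lambda).$$

The network $\tilde F$ has one layer fewer. Repeating this, we reach a sum of an affine function and functions of boundedly many affine forms.

Cut off each of these functions outside a cube containing its arguments, and extend it periodically. Fejér means commute with differentiation. Hence the tensor Fejér mean of order $m$ approximates the Lipschitz gradient uniformly, with error a polynomial times $(\log m)/m$. A polynomial $m$ thus suffices. The mean has $m^{O(1)}$ terms, each a sine or cosine of one affine form. Riemann sums give its coefficients to any inverse polynomial accuracy.

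It remains to simulate a univariate $\psi(t)$, where $t$ is an affine form and $\psi'$ is $B$-Lipschitz. Cover the range of $t$ by a grid $t_0<t_1<\cdots$ of spacing $\mu$. Let $\varrho(t)=\psi'(t)-2Bt$ and $c_j=\varrho(t_{j-1})-\varrho(t_j)\in[B\mu,3B\mu]$. Consider the quadratic

$$Bt^2+\varrho(t_0)\,t+\sum_{j\ge1}c_jw_j(t_j-t),\qquad w_j\in[0,1].\tag{13}$$

For a tolerance below $B\mu^2$, stationarity forces $w_j=1$ when $t_j\le t-\mu$ and $w_j=0$ when $t_j\ge t+\mu$. By telescoping, the derivative of (13) in $t$ is $\psi'(t)+O(B\mu)$.

Finally, round all coefficients to rationals with sufficiently small inverse polynomial error, halve the tolerance, and rescale the auxiliary variables to $[-1,1]$.

*Step 3 - Circuits are simulated by networks.* Let $\mathcal C$ be a circuit of $m$ NAND gates in topological order. Let $G,\omega,b_1,b_2,\dots$ be networks, with $\omega\ge0$ and $0\le b_i\le1$ everywhere. Assume that $b(x)$ is Boolean at every feasible $x$ with $\omega(x)>0$. We simulate

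$$F(x)=\omega(x)\,G\big(x,\mathcal C(b(x))\big),\tag{14}$$

which is read as zero where $\omega=0$.

Give gate $j$ a variable $w_j\in[-7,7]$, read as the bit $\chi(w_j)$. Let $r_j=w_j-6+12\iota_j\iota_j'$, where $\iota_j,\iota'_j$ are the readings of its inputs, each of the form $\chi(w_i)$ or $b_i(x)$. Put $W=U(r)$. With $w_{\rm out}$ the variables of the output gates, define the network

$$\tilde F(x,w)=\omega(x)\big[\lambda W(x,w)+G(x,\chi(w_{\rm out}))\big].$$

Suppose first that $\omega(x)>\mu$ and that $w$ is $\epsilon$-stationary, with $\epsilon\le\mu$. Let $J$ be the first index with $|r_J|\ge1$, or $J=m$ if there is none. By induction, each $w_i$ with $i<J$ is within 1 of $6$ if gate $i$ is true, and within 1 of $-6$ if it is false. In particular $\chi'(w_i)=0$. Lemma 6 gives $p_j=0$ for $j>J$. Therefore $\nabla_wW=p$.

On the faces $w_i=\pm7$, the derivative $p_i$ is zero or has the sign of $w_i$. Hence

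$$\lambda\|p\|_\infty\le\|\nabla_w[G(x,\chi(w_{\rm out}))]\|_\infty+\epsilon/\mu .$$

For a sufficiently large polynomial $\lambda$, Lemma 6(c) gives $W<1$. Then all readings are correct and locally constant, so the first term on the right vanishes. Applying Lemma 6(c) again gives $\lambda W\le169m^2(\epsilon/\mu)^2$. Each $b_i$ is at an extreme value, so $\nabla b_i=0$ and $\nabla_xW=0$. Consequently

$$\nabla_x\tilde F-\nabla F=\lambda W\nabla\omega,$$

which is bounded by a polynomial times $(\epsilon/\mu)^2$.

Suppose next that $\omega(x)\le\mu$. Nonnegativity gives $\|\nabla\omega\|^2\le2\operatorname{Lip}(\nabla\omega)\,\omega$. So $\nabla F$ and $\nabla_x\tilde F$ are both bounded by a polynomial times $\lambda\sqrt\mu$. Choosing $\lambda$, then $\mu$, then $\epsilon$ achieves any inverse polynomial error.

*Step 4 - The form of $h$.* The function $V$ is a network. By (6), $h$ is a network plus a constant multiple of

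$$\kappa(V_{\rm out})\Big[\tfrac M2a(z)\|v\|^2+\beta(z)V_{\rm in}+\gamma H(z)\Big]-\kappa(V_{\rm out})\kappa(V_{\rm in})\,\beta(z)\langle v,\xi(z'/K)\rangle.\tag{15}$$

We write (15) as a sum of 20 terms of the form (14).

Let $b^1$ and $b^2$ be smooth steps from 0 to 1, rising on $[0.92,0.94]$ and $[1.06,1.08]$, respectively. Rule $l$ reads the digit of $u_i$ as $b^l(u_i)-b^l(-u_i)$. Fix a smooth even $\psi\ge0$, supported in $\{0.9<|t|<1\}$ and equal to 1 on $\{0.92\le|t|\le0.94\}$. Put

$$\omega_1(u)=\kappa\Big(\sum_{i<n}\psi(u_i)\Big),\qquad\omega_2=1-\omega_1 .$$

Let $V(u)<1$. If $\omega_1(u)>0$, no $|u_i|$ with $i<n$ lies in the rising interval of rule 1. If $\omega_2(u)>0$, some such $|u_i|$ lies in $(0.9,1)$. This is the only coordinate with two admissible digits, so none lies in the rising interval of rule 2. Thus rule $l$ returns Boolean bits and admissible digits whenever $\omega_l(u)>0$.

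Multiply each term of (15) by $\omega_1(u^j)+\omega_2(u^j)=1$, once for every chain whose decoder occurs in it, and expand. In each resulting term, let $\omega$ be the product of the $\kappa$ factors and the chosen weights. Let $b$ collect the bits of the chosen rules.

By (11), $z=k+t$ with $\|t\|_\infty\le n+1$. A circuit computes $k\in\mathbb Z^2$ and the signs $\sigma_i$ from $b$. Each coordinate of $t$ is a network in the chain variables and these signs.

Define the *type* of $k$ to consist of $k\bmod K$ and the 49 colors associated with $\lfloor k/K\rfloor$ in Lemma 2(c). There are $O(K^2)$ types. By Lemmas 2 and 3, the type determines the functions

$$t\mapsto a(k+t),\quad\beta(k+t),\quad H(k+t),\quad\xi\big((k+t)/K\big)\qquad\text{on }\|t\|_\infty\le n+2.$$

After a cutoff, these are valid two-argument gates. Their defining integrals have bounded dimension, so Riemann sums evaluate them.

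Let the circuit also output an indicator bit for each type. Each of the four quantities is then a sum, over types, of an indicator times a gate evaluated at $t$. Treat $z'$ in the same way. This gives the form (14), and Steps 2 and 3 complete the proof. ∎

### A.3 Games with a Single Coupling Term

**Proof of Theorem 1.** Membership is standard: one approximates a Brouwer fixed point of the projected gradient descent-ascent map (Daskalakis et al., 2021).

For hardness, apply Proposition 3 with $\delta=\epsilon_1/2$. Let $\epsilon_2$ be the smaller of its tolerance and $\epsilon_1/2$. If $(x,w)$ is $\epsilon_2$-stationary for $f_{\tilde h}(\cdot,y)$, then $x$ is $\epsilon_1$-stationary for $f_h(\cdot,y)$. The maximizer's conditions are the same in both games. Thus $\tilde h$ satisfies $(\ast)$ with $\epsilon_2$ in place of $\epsilon_1$.

By Lemma 1(a), there is an inverse polynomial $\epsilon_3$ such that every $\epsilon_3$-FNE of $f_{\tilde h}$ yields a trichromatic triangle. Drop the constant term of $\tilde h$, and add unused variables until $d$ exceeds $1/\epsilon_3$ and the absolute values of all entries of $A$ and $c$. Fact 1 gives the result. ∎

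**Proof of Theorem 2.** Use $h$ from Proposition 2, with $n=\lfloor(d-7)/4\rfloor$ and at most three unused variables. For large $C$, Lemma 1(a) and $(\ast)$ turn a $d^{-C}$-FNE into a trichromatic triangle. Each oracle call uses $O(1)$ evaluations of the coloring. By Fact 1, $N^{\Omega(1)}=2^{\Omega(d)}$ calls are necessary. ∎

**Proof of Corollaries 1 and 2.** For quadratic $h$, the map $(\nabla_xf_h,-\nabla_yf_h)$ is affine. Its matrix is symmetric except for the entries $+1$ at $(x_1,y_1)$ and $-1$ at $(y_1,x_1)$. An $\epsilon$-solution of its variational inequality is an $\epsilon$-FNE, and membership again follows from the projected fixed-point map. This proves Corollary 1. Corollary 2 follows from Lemma 1(b). ∎

## B EXTENSION OF THE REDUCTION TO POLYMATRIX GAMES

In a polymatrix game each edge of a graph carries a two-player game, and a player receives the sum of the payoffs on its edges. A *coordination edge* gives both endpoints the same payoff. If all edges are of this kind, the game has a potential. Improving moves then reach an $\epsilon$-Nash equilibrium in time polynomial in $1/\epsilon$ and the number of players, for payoffs in $[-1,1]$.

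Mixing coordination and zero-sum edges is PPAD-hard with three teams (Cai and Daskalakis, 2011) and with two (Bernasconi et al., 2026b; Anagnostides et al., 2026). We show that a single zero-sum edge suffices.

**Theorem 3.** *Finding a $(1/k)$-Nash equilibrium of a polymatrix game with $k$ players, two actions each, and edge payoffs in $[-1,1]$ is PPAD-complete, even if:*

- *every edge except one is a coordination edge;*
- *the exceptional edge is a scaled matching-pennies game;*
- *deleting that edge separates a set of 4001 players from the rest.*

*Proof.* Membership is standard. For hardness, start from the quadratic game in the proof of Theorem 1, which satisfies $(\ast)$ with accuracy $\epsilon_2$. Write $x$ for all its minimizing variables.

*Step 1 - Isolating the coupling.* We use a variant of the copy gadget of Hollender et al. (2025). Add a minimizing variable $x_0$ and a maximizing variable $y_0$, both in $[-2,2]$. Replace $x_1y_1$ by

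$$x_0y_0+x_0x_1-y_0y_1.$$

The derivatives in $x_0$ and $y_0$ are $y_0+x_1$ and $x_0-y_1$. Suppose that both variables are $\epsilon$-stationary, with $\epsilon<1$. If $y_0=\pm2$, then $x_0=\mp2$, which forces $y_0=\mp2$. So $y_0$ is interior and $|x_0-y_1|\le\epsilon$. Then $x_0$ is interior and $|y_0+x_1|\le\epsilon$. The derivatives in $x_1$ and $y_1$ are therefore within $\epsilon$ of their original values.

*Step 2 - Removing squares.* For $i\ge1$, replace $x_i$ by the average of $m$ copies in $[-1,1]$, and delete the square of each copy from the objective. The derivative in a copy is $1/m$ times the derivative in $x_i$, up to an error $|A_{ii}|/m^2$.

If an average is not at a given bound, then some copy is not at that bound. Hence $\epsilon$-stationarity of the copies implies $(m\epsilon+|A_{ii}|/m)$-stationarity of the average.

Do the same for $y_1$ and $y_2$, with 2000 copies each. Their second derivatives are at most 1, so the resulting error is at most $2000\epsilon+\frac1{2000}$. For a sufficiently large polynomial $m$ and a sufficiently small inverse polynomial $\epsilon$, every strong $\epsilon$-FNE therefore gives averages that satisfy the hypotheses of $(\ast)$.

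*Step 3 - The finite game.* Rescale $x_0,y_0$ to $[-1,1]$. The objective is now a multilinear quadratic. Regard each variable as the mean action of a player with actions $\pm1$. Minimizers pay the monomials in which they occur, and maximizers receive theirs. Linear terms occur only among the minimizers and can be placed on coordination edges between them.

The only monomial joining the two teams is $x_0y_0$, which is matching pennies. The maximizing team has 4001 players. By multilinearity, an $\epsilon$-Nash equilibrium of this game with $k_0$ players is a $k_0\epsilon$-FNE, and Lemma 1(a) applies. Normalizing the payoffs costs a polynomial factor in accuracy. Adding isolated players then makes accuracy $1/k$ sufficient. ∎
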